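# The Density Threshold One Half for Weak Limits of a Cyclic Proximal Point Algorithm to Be Common Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which step sizes the weak convergence of a cyclic proximal point algorithm for $k\ge2$ maximal monotone operators certifies a common zero. The anchor weights tend to zero, the relaxation parameters stay away from zero, and the errors are summable. We introduce an upper density of the non-vanishing steps, one for each weighting of the operators. If all these densities exceed $1/2$, every weak limit is a common zero. If one is below $1/2$, the Hilbert space is infinite dimensional and the anchor is negligible, we construct operators without a common zero for which every orbit converges weakly. When the cluster points of the step sizes do not accumulate at zero, we also settle the value $1/2$, which gives a necessary and sufficient condition in this setting.

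*2010 Mathematics Subject Classification.* 47H05, 47J25, 90C33.

*Key words and phrases.* Maximal monotone operator, Proximal point algorithm, Common zero, Weak convergence, Fitzpatrick function.

## 1. Introduction

Let $A_1,\dots,A_k$ be maximal monotone operators in a real Hilbert space $H$, and consider the problem

$$\text{find } x\in F:=A_1^{-1}(0)\cap\dots\cap A_k^{-1}(0).\tag{1.1}$$

For normal cones this is the convex feasibility problem. Bregman [6] proved that successive projections converge weakly to a solution when one exists, and Hundal [10] showed that they need not converge in norm. In 2012, Boikanyo and Morosanu [5] obtained strong convergence for two operators by combining their resolvents with an anchor. Tahernia, Moradi and Jafari [15] extended this scheme to $k$ operators. With the steps numbered consecutively, their algorithm is

$$z_n=J^{A_{j(n)}}_{\beta_n}x_{n-1},\qquad x_n=\alpha_nu+\delta_nx_{n-1}+\gamma_nz_n+e_n,\qquad n\ge1,\tag{1.2}$$

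where $j(n)\in\{1,\dots,k\}$ and $j(n)\equiv n \pmod k$. Throughout the paper we assume that $k\ge2$, $\beta_n>0$, and

$$\alpha_n,\delta_n\ge0,\quad \alpha_n+\delta_n+\gamma_n=1,\quad \alpha_n\to0,\quad \gamma_n\ge\gamma,\quad \sum_n\|e_n\|<\infty,\tag{1.3}$$

for some $\gamma\in(0,1)$. The plain cyclic proximal point algorithm, with $\gamma_n=1$, is included.

If $\sum\alpha_n=\infty$, $\inf\beta_n>0$ and $F\neq\emptyset$, then $x_n\to P_Fu$ [15, Theorem 3.3]. The distinctive result of [15] is a converse, in the spirit of Rockafellar's existence criterion for one operator [12]. If $\sum\alpha_n=\infty$, $\beta_n\to\infty$ and $\gamma_n\to1$, then weak convergence of $(x_n)$ implies $F\ne\emptyset$ [15, Theorem 3.4].

Some restriction on $(\beta_n)$ is to be expected, because vanishing steps approximate zeros of the sum of the operators; see Passty [11] and, for vanishing relaxations, [1]. Sulaver [14] recently found sharp decay rates of the steps for a related scheme, assuming that a common solution exists. The multi-operator demiclosedness principle of Bauschke [2] identifies weak limits, but it requires the differences of the resolvent values to tend to zero in norm, which need not happen here. We know of no earlier weakening of the hypotheses of the converse.

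In this paper we determine how far they can be weakened. For strong limits, and hence in finite dimensions, the exact condition is that no operator has steps tending to zero (Theorem 3.3). For weak limits, the non-vanishing steps must carry enough of the total step length. We measure their share by densities $D(\varphi)$, indexed by weights $\varphi$ on the operators.

- If $D(\varphi)>1/2$ for all $\varphi$, every weak limit lies in $F$ (Theorem 3.2).
- If $D(\varphi)<1/2$ for some $\varphi$, $H$ is infinite dimensional, and the anchor is negligible, there are operators with $F=\emptyset$ for which every orbit converges weakly (Theorem 3.4).

Negligibility of the anchor is necessary for the algorithm to solve all consistent problems (Remark 3.6). One consequence of the two theorems is that *lengthening the steps can destroy the converse*, while strong convergence for consistent problems persists (Example 3.7).

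Several tools are borrowed. The proof of Theorem 3.2 quantifies a lemma of Brézis [7, Proposition 2.5] through the Fitzpatrick function [8]. The construction uses the curve of Hundal [10] and the partial inverse of Spingarn [13]. Prescribing an operator on a set and then extending it follows Genel and Lindenstrauss [9]; see also [4]. The orbits in [4, 9, 10] converge weakly to true solutions, whereas our problems have none. The drift estimate (3.12) resembles the stability argument of [16] for queueing networks.

## 2. Preliminaries

We write $J^A_\beta=(I+\beta A)^{-1}$ for the resolvent, $N_C$ for the normal cone of a closed convex set $C$, and $\rightharpoonup$ for weak convergence. An *orbit* is a sequence generated by (1.2) from some $u,x_0\in H$ and some summable errors. An *interval* is a nonempty finite set of consecutive positive integers.

**Lemma 2.1** ([3, Chapters 20, 21 and 25]). *The following hold in a real Hilbert space.*

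(i) *A monotone operator with nonempty graph has a maximal monotone extension whose domain lies in the closed convex hull of the original domain.*

(ii) *If a maximal monotone operator is locally bounded at a point of its domain, that point is interior to the domain.*

(iii) *The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other.*

(iv) *If $A$ is maximal monotone, $a_n\in Ay_n$, $y_n\rightharpoonup y$ and $a_n\to0$, then $0\in Ay$.*

**Lemma 2.2** ([17]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\lambda_n)s_n+\lambda_nb_n+d_n$, where $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$, $\limsup b_n\le0$ and $\sum|d_n|<\infty$. Then $s_n\to0$.*

Put $q=\sqrt{1-\gamma}$.

**Lemma 2.3.** *Let $r_n,s_n\ge0$ satisfy $r_n\le\theta_nr_{n-1}+s_n$, where $\theta_n\in\{1,1-\gamma\}$ and no two consecutive $\theta_n$ equal $1$. Then*

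$$r_n\le q^{-1}\Big(q^{n-m}r_m+\sum_{i=m+1}^nq^{n-i}s_i\Big),\qquad n\ge m.$$

*In particular, $(r_n)$ is bounded if $(s_n)$ is bounded, and $r_n\to0$ if $s_n\to0$.*

*Proof.* A product of $i$ consecutive factors $\theta_n$ is at most $q^{i-1}$. ∎

Let $V=\ell^2$, with orthonormal basis $f_0,f_1,\dots$ and positive cone $V_+$. For $v\in V$, let $v^+,v^-\in V_+$ be its positive and negative parts, and set

$$h(v)=\max\{\|v^+\|,\|v^-\|\}.$$

The function $h$ is $1$-Lipschitz, and $h(v)\ge\|v\|/2$. Moreover,

$$|\langle a,v\rangle|\le h(v)\qquad\text{whenever }\ \|a^+\|+\|a^-\|\le1.\tag{2.1}$$

For integers $l\ge0$ and $s\in[l,l+1]$, define

$$y(s)=\cos\tfrac{\pi(s-l)}2\,f_l+\sin\tfrac{\pi(s-l)}2\,f_{l+1}.$$

This is a $\frac\pi2$-Lipschitz curve of unit vectors in $V_+$, and $y(s)$ is supported on $\{l:|l-s|<1\}$. Hence $y(s)\perp y(s')$ if $|s-s'|\ge2$, and $y(s)\rightharpoonup0$ as $s\to\infty$.

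## 3. Main Results

Our counterexamples are built from the operator in the following lemma. Its real variable detects the size of the step. Short steps pull the $V$-component toward a point $c_m$ that moves weakly to zero on a sphere. The other steps can push it away, but at a rate only slightly larger.

**Lemma 3.1.** *Let $1/2<\theta<1$, $\rho>0$ and $R=(2\rho+4)/(1-\theta)$. Let $0<t_m^-\le t_m^+$ with $t_m^+\to0$. There exist a maximal monotone operator $A$ in $\mathbb R\times V$, a map $c:(0,\infty)\to V_+$ with $\|c(t)\|=R$, a vector $d\in V$ with positive coordinates and $\|d\|\le1$, constants $C_l>0$, and positive numbers $\kappa_m\to0$ with the following properties, where $c_m=c(t_m^+)$.*

(a) *$c_m\rightharpoonup0$, and $\sup\{\|c(t)-c_m\|:t_m^-\le t\le t_m^+\}\to0$.*

(b) *$A$ has a zero, but none of the form $(0,w)$.*

(c) *The domain of $A$ lies in $[0,\infty)\times V_+$. Each element of $A(\tau,w)$ has the form $(g,a+d+\nu)$, where $\nu\in N_{V_+}(w)$, $\|a^+\|+\|a^-\|\le1$, $a_l\ge-C_l\tau$ for all $l$, and*

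$$\langle a,w-c(t)\rangle\ge\theta h(w-c(t))-2-(t-\tau)(|g|+1)\qquad(t\ge\tau,\ t>0),\tag{3.1}$$

$$-\tau g\le2(1+R+\|w\|).\tag{3.2}$$

(d) *For all large $m$, if in (c) we have $\|w-c_m\|\le\rho$ and $\tau>\kappa_m$, then $g\ge0$.*

*Proof.* **Step 1: the map $c$.** Choose $1=r_0>r_1>\cdots>0$ such that $r_{i+1}\le e^{-2R}r_i$, and $r_{i+1}\le t_m^-$ whenever $t_m^+\ge r_i$. For each $i$ this involves only finitely many $m$. Let $\sigma(r_i)=\sqrt i$, let $\sigma$ be affine in $\log t$ between these points, and let $\sigma=0$ on $[1,\infty)$. Put $c(t)=Ry(\sigma(t))$. Then

$$\|c(t)-c(t')\|\le|\log(t/t')|.\tag{3.3}$$

If $r_i\le t_m^+<r_{i-1}$, then $\sigma$ maps $[t_m^-,t_m^+]$ into $[\sqrt{i-1},\sqrt{i+1}]$. Since $i\to\infty$ with $m$, (a) follows.

For $s>2$, put $\kappa(s)=R\sup\{t:\sigma(t)\ge s-2\}$. This function is positive and nonincreasing, and it tends to zero.

**Step 2: a monotone set.** Let $E(t)$ consist of the vectors $\xi$ with $\|\xi\|\le1$ such that either $\xi\in V_+$, or $-\xi\in V_+$ and $\operatorname{supp}\xi\subset\operatorname{supp}c(t)$. Let $G$ consist of the pairs

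$$\big((t,c(t)+\xi),\ (1-1/t,\theta\xi)\big),\qquad t>0,\ \xi\in E(t),\tag{3.4}$$

and the pairs

$$\big((\kappa(s),v),\ (0,y(s))\big).\tag{3.5}$$

In (3.5) we require that $\|v-Ry(s')\|\le\rho$ for some $s'\ge0$, that $s$ maximizes $\langle y(\cdot),v\rangle$ on $[0,\infty)$, and that $s>2$ and $\kappa(s)\le1$.

We check that $G$ is monotone. For two pairs (3.4), the inner product of the differences is

$$\frac{(t-t')^2}{tt'}+\theta\langle\xi-\xi',c(t)-c(t')+\xi-\xi'\rangle\ge\log^2(t/t')-\tfrac14\|c(t)-c(t')\|^2\ge0,$$

by (3.3). For two pairs (3.5), it is nonnegative by the maximizing property.

Now take one pair of each kind. The real components contribute

$$(\kappa(s)-t)(1/t-1)\ge\kappa(s)/t-2.$$

We have $\langle y(s),v\rangle\ge R-\rho$. Since $\xi$ has one sign and $y(s'),c(t)\in V_+$, we also have $\langle\xi,v-c(t)\rangle\le R+\rho$. Thus the $V$-components contribute

$$\langle y(s)-\theta\xi,v-c(t)-\xi\rangle\ge(1-\theta)R-2\rho-2-\langle y(s),c(t)\rangle.$$

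By the choice of $R$, the total is at least $\kappa(s)/t-\langle y(s),c(t)\rangle$. If the last inner product is nonzero, then $\sigma(t)>s-2$, so $\kappa(s)/t\ge R$. Hence the total is nonnegative.

**Step 3: the extension.** Put $C_l=1/r_{(l+1)^2}$. If $\xi\in E(t)$ and $\xi_l<0$, then $\sigma(t)<l+1$, so $C_lt\ge1$. Therefore, for every $((t,v),(g,a))\in G$, the point $(t,a)$ lies in the closed convex set

$$\mathcal D=\{(t,a):t\ge0,\ \|a^+\|+\|a^-\|\le1,\ a_l\ge-C_lt\ \text{ for all }l\}.$$

Exchanging $v$ and $a$ preserves monotonicity and maximality. We make this exchange, apply Lemma 2.1(i), and exchange back. This gives a maximal monotone operator $A_0$ whose graph contains $G$, such that $(g,a)\in A_0(\tau,w)$ implies $(\tau,a)\in\mathcal D$. Comparison with (3.4) yields

$$(\tau-t)(g-1+1/t)+\langle a-\theta\xi,w-c(t)-\xi\rangle\ge0,\qquad t>0,\ \xi\in E(t).\tag{3.6}$$

Taking $\xi=0$ and $t=1/2$, $t=2$ shows that $g$ is bounded for $(\tau,w)$ near $(1,c(1))$. Also $\|a\|\le1$. By Lemma 2.1(ii), $(1,c(1))$ is interior to the domain of $A_0$. Set $d_l=2^{-l-1}$. By Lemma 2.1(iii),

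$$A=A_0+(0,d)+N_{\mathbb R\times V_+}$$

is maximal monotone.

**Step 4: properties (b)–(d).** If $w\in V_+$, the negative part of $w-c(t)$ is supported in $\operatorname{supp}c(t)$. So some $\xi\in E(t)$ satisfies $\langle\xi,w-c(t)\rangle=h(w-c(t))$, and (3.6) gives (3.1). For $\tau>0$, (3.2) is obtained from (3.6) with $t=\tau/2$ and $\xi=0$. For $\tau=0$ it is trivial. This proves (c).

Let $s_m=\sigma(t_m^+)$, and let $\kappa_m=\kappa(s_m-2)$ for large $m$. If $\|w-c_m\|\le\rho$, then

$$\langle y(s_m),w\rangle\ge R-\rho>\rho\ge\langle y(s),w\rangle\qquad\text{for }|s-s_m|\ge2.$$

Thus $\langle y(\cdot),w\rangle$ has a maximizer $s$ with $|s-s_m|<2$. For large $m$, the pair (3.5) with $v=w$ belongs to $G$, and $\kappa(s)\le\kappa_m$. Monotonicity gives $(\tau-\kappa(s))g\ge0$, which proves (d).

Take $t=1$ and $\xi=-f_0/(2\theta)$ in (3.4). The point $w=Rf_0+\xi$ lies in $V_+$, and $-(\theta\xi+d)\in N_{V_+}(w)$. So $(1,w)$ is a zero of $A$.

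Finally, suppose that $(0,w)$ is a zero. Then $g=0$ and $\langle a,w\rangle=-\langle d,w\rangle\le0$. As $t\to0$, we have $c(t)\rightharpoonup0$ and $h(w-c(t))\ge R-\langle c(t),w\rangle/R\to R$. So (3.1) gives $\langle a,w\rangle\ge\theta R-2>0$, a contradiction. ∎

We return to algorithm (1.2). A *weight* is a nonzero vector $\varphi\in[0,\infty)^k$. For an interval $I$ and $\varepsilon>0$, put

$$\omega_n=\varphi_{j(n)}\gamma_n\beta_n,\qquad \omega(I)=\sum_{n\in I}\omega_n,\qquad \omega^\varepsilon(I)=\sum_{n\in I,\ \beta_n\ge\varepsilon}\omega_n.$$

We use $\omega(\cdot)$ for other finite index sets as well. The *density of the non-vanishing steps* is

$$D(\varphi)=\inf\Big\{p\in[0,1]:\ \sup_{\varepsilon>0}\ \limsup_{\min I\to\infty}\big[\omega^\varepsilon(I)-p\,\omega(I)\big]<\infty\Big\}.$$

For example, $D\equiv1$ if $\liminf\beta_n>0$, and $D\equiv0$ if $\beta_n\to0$. We call the steps *separated* if $(\beta_n)$ has no cluster point in $(0,\varepsilon_0]$ for some $\varepsilon_0>0$.

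**Theorem 3.2.** *Assume (1.3). Suppose that $D(\varphi)>1/2$ for every weight $\varphi$, or that the steps are separated and $D(\varphi)\ge1/2$ for every weight $\varphi$. Then, for all maximal monotone operators $A_1,\dots,A_k$, the limit of any weakly convergent orbit belongs to $F$.*

*Proof.* After a translation, suppose that $x_n\rightharpoonup0\notin F$. We find a weight with $D(\varphi)\le1/2$, and with strict inequality in the separated case. If the steps of some operator tend to zero, the corresponding coordinate vector has density $0$. So we exclude this case.

By (1.2) and (1.3), $z_n\rightharpoonup0$. Put $a_n=(x_{n-1}-z_n)/\beta_n\in A_{j(n)}z_n$, and define

$$\varphi_j=\sup\{-\langle a,x\rangle:a\in A_jx\}.$$

If $0\in A_j0$, then $\varphi_j=0$. Otherwise $\varphi_j>0$, by maximality. Clearly

$$\langle a_n,z_n\rangle\ge-\varphi_{j(n)}\qquad\text{for all }n.\tag{3.7}$$

Along any subsequence with $j(n)=j$ and $\beta_n\ge\varepsilon$, we have $a_n\rightharpoonup0$. For $a\in A_jx$, monotonicity gives $\langle a_n,z_n\rangle\ge\langle a_n,x\rangle+\langle a,z_n\rangle-\langle a,x\rangle$. Hence, along that subsequence,

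$$\liminf\langle a_n,z_n\rangle\ge\varphi_j.\tag{3.8}$$

Such a subsequence exists for each $j$ and some $\varepsilon$, and it is bounded. So every $\varphi_j$ is finite, and $\varphi$ is a weight.

We use the inequality $\|x+x'\|^2\le\|x\|^2+2\langle x',x+x'\rangle$, convexity of the squared norm, and $x_{n-1}=z_n+\beta_na_n$. They give

$$\|x_n\|^2\le(1-\alpha_n)\|x_{n-1}\|^2+2\alpha_n\langle u,x_n\rangle-\gamma_n\beta_n\big(2\langle a_n,z_n\rangle+\beta_n\|a_n\|^2\big)+C\|e_n\|.\tag{3.9}$$

Fix $\varepsilon>0$ and $\eta\in(0,1)$. Call $n$ *long* if $\beta_n\ge\varepsilon$ and $\varphi_{j(n)}>0$. There is $\omega_*>0$ such that $\omega_n\ge\omega_*$ at all long indices. Put $L_n=\max\{\|x_n\|^2,\eta\omega_*\}$. Since $\langle u,x_n\rangle\to0$, the first two terms on the right of (3.9) eventually sum to at most $L_{n-1}$. By (3.7), (3.8) and $L_n\le\|x_n\|^2+\eta\omega_*$, for large $n$ we get

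$$L_n-L_{n-1}\le C\|e_n\|+\begin{cases}-(2-2\eta)\omega_n,&n\text{ long},\\ 2\omega_n,&\text{otherwise}.\end{cases}\tag{3.10}$$

Summing over an interval $I$ with $\min I$ large gives

$$(4-2\eta)\omega^\varepsilon(I)-2\omega(I)\le\sup_n\|x_n\|^2+C\sum_n\|e_n\|.$$

The right side is independent of $\varepsilon$. Thus $D(\varphi)\le1/(2-\eta)$ for every $\eta$, and so $D(\varphi)\le1/2$.

If the steps are separated, it suffices to consider $\varepsilon=\varepsilon_0$ in the definition of $D$. By (3.8) and the boundedness of $(z_n)$, there is $\zeta\in(0,1)$ such that $\beta_n\|a_n\|^2\ge\zeta\varphi_{j(n)}$ at all large long indices. The first coefficient in (3.10) then improves to $-(2+\zeta-2\eta)$. With $\eta=\zeta/4$, we obtain $D(\varphi)\le2/(4+\zeta/2)<1/2$. ∎

No density enters for strong limits.

**Theorem 3.3.** *Assume (1.3) and $H\ne\{0\}$. If no operator has steps tending to zero, the limit of any strongly convergent orbit belongs to $F$. If the steps with $j(n)=j$ tend to zero for some $j$, there are maximal monotone operators, each having a zero, such that $F=\emptyset$ and every orbit converges strongly to $0$.*

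*Proof.* If $x_n\to z$, then $z_n\to z$. Moreover, $(x_{n-1}-z_n)/\beta_n\to0$ along any subsequence on which $\beta_n$ stays away from zero. Lemma 2.1(iv) proves the first assertion.

For the second, fix a unit vector $f$. Let $A_j$ be the subdifferential of the function equal to $t-\log t$ at $tf$, $t>0$, and to $+\infty$ elsewhere. Let the other operators be $N_{\{0\}}$. The zero sets are $\{f\}$ and $\{0\}$.

If $j(n)\neq j$, then $z_n=0$. If $j(n)=j$, then $z_n=\tau f$, where $\tau^2-\tau\langle x_{n-1},f\rangle=\beta_n(1-\tau)$. Hence $\|z_n\|\le\|x_{n-1}\|+\sqrt{\beta_n}$. Lemma 2.3 gives $x_n\to0$. ∎

We say that the anchor is *negligible* if the following holds.

**(N)** $\sum_{n\in I_m}\alpha_n\to0$ whenever $I_m$ are intervals with $\min I_m\to\infty$ such that, for some $j$, the sums $\sum_{n\in I_m,\,j(n)=j}\beta_n$ are bounded.

In particular, (N) holds if $\sum\alpha_n<\infty$. The next theorem shows that the constant in Theorem 3.2 cannot be lowered.

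**Theorem 3.4.** *Let $H$ be infinite dimensional, and assume (1.3) and (N). If $D(\varphi)<1/2$ for some weight $\varphi$, there are maximal monotone operators $A_1,\dots,A_k$, each having a zero, such that $F=\emptyset$ and every orbit converges weakly to $0$. The operators do not depend on $u$, $x_0$ or the errors.*

*Proof.* By Theorem 3.3, we may assume that no operator has steps tending to zero. Then $\sum\omega_n=\infty$.

It suffices to treat $H=\mathbb R^k\times V$. On any further orthogonal summand we let all the operators act as $N_{\{0\}}$, and that component of every orbit tends to zero in norm.

Put $b_n=\varphi_{j(n)}\beta_n$, so that $\omega_n=\gamma_nb_n$. Call $n$ *active* if $b_n>0$.

**Step 1: windows.** Choose $D(\varphi)<p_0<p<1/2$ and $K>0$ such that

$$\limsup_{\min I\to\infty}[\omega^\varepsilon(I)-p_0\omega(I)]\le K\qquad\text{for all }\varepsilon>0.$$

One-point intervals show that $(b_n)$ is bounded. Fix $T\ge\max\{\sup b_n,\ K/(p-p_0)\}$. Partition the positive integers into *windows* $I_m=\{n_m+1,\dots,n_{m+1}\}$ with $T\le\omega(I_m)\le2T$. Then $\sum_{n\in I_m}\alpha_n\to0$ by (N), and

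$$\limsup_m\omega^\varepsilon(I_m)/\omega(I_m)\le p\qquad\text{for all }\varepsilon>0.$$

For $n\in I_m$, define

$$B_n=q^{n-n_m}+\sum_{i=n_m+1}^nq^{n-i}\sqrt{b_i}.$$

Fix $\eta>0$. There are an integer $P$ and a number $b>0$ such that $B_n\le\eta$ whenever $n>n_m+P$ and $b_i<b$ for $n-P<i\le n$. A window contains at most $2T/(\gamma b)$ indices with $b_i\ge b$. Hence the number of $n\in I_m$ with $B_n>\eta$ is at most a constant $M$ independent of $m$.

The sum of $\omega_n$ over these indices is at most $\omega^\varepsilon(I_m)+M\varepsilon\max_j\varphi_j$, for every $\varepsilon>0$. So their share of $\omega(I_m)$ has upper limit at most $p$. A diagonal choice now gives a positive nonincreasing sequence $\eta_m\to0$ such that

$$I_m'=\{n\in I_m:B_n>\eta_m\}\qquad\text{satisfies}\qquad\limsup_m\omega(I_m')/\omega(I_m)\le p.$$

**Step 2: the operators.** Choose $\theta\in(1/2,1)$ with $3\mu:=\theta(1-p)-p>0$. This is where $p<1/2$ is used. Put

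$$\rho_0=(12T+6)/\mu,\qquad\rho=\rho_0+10T+1,\qquad t_m^+=\sqrt{\eta_m},$$

$$t_m^-=\min\big(\{t_{m+1}^+\}\cup\{b_n/m:n\in I_m\text{ active}\}\big).$$

Apply Lemma 3.1 to these data. Since $t_m^-\le t_{m+1}^+\le t_m^+$, part (a) also gives $c_{m+1}-c_m\to0$.

Write points of $H$ as $(t^1,\dots,t^k,v)$. If $\varphi_j>0$, let $A_j$ act as $\varphi_jA$ in the variables $(t^j,v)$, and as $N_{\{0\}}$ in the other real variables. If $\varphi_j=0$, let $A_j=N_{\{0\}\times V_+}$.

Each $A_j$ is maximal monotone and has a zero. Since $k\ge2$, a common zero would have $t^1=\dots=t^k=0$, which Lemma 3.1(b) excludes. Thus $F=\emptyset$.

**Step 3: boundedness and restarting.** Let $x_n=(t_n,v_n)$ be any orbit, and let $w_n$ be the $V$-component of $z_n$. At an inactive index, $z_n=(0,v_{n-1}^+)$. At an active index, the real coordinates of $z_n$ vanish except possibly the $j(n)$-th, which we call $\tau_n$. In the notation of Lemma 3.1(c),

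$$t^{j(n)}_{n-1}=\tau_n+b_ng_n,\qquad v_{n-1}=w_n+b_n(a_n+d+\nu_n).$$

The second identity says that $w_n=(v_{n-1}-b_n(a_n+d))^+$.

Letting $t\downarrow\tau_n$ in (3.1) gives $\langle a_n,w_n\rangle\ge(\|w_n\|-R)/4-2-R$. Since $\langle\nu_n,w_n\rangle=0$ and $\langle d,w_n\rangle\ge0$, it follows that $\|w_n\|\le\max\{\|v_{n-1}\|,5R+8\}$. Hence

$$\|v_n\|\le\max\{\|v_{n-1}\|,5R+8,\|u\|\}+\|e_n\|,$$

so $(v_n)$ and $(w_n)$ are bounded. By (3.2), $\tau_n^2-\tau_nt_{n-1}^{j(n)}\le Cb_n$ for some constant $C$. Therefore

$$0\le\tau_n\le|t_{n-1}^{j(n)}|+\sqrt{Cb_n}.\tag{3.11}$$

At steps with $j(n)\neq j$, the coordinate $t^j$ is multiplied by $\delta_n\le1-\gamma$, up to the term $\alpha_nu+e_n$. So Lemma 2.3 shows that $(t_n)$ is bounded. Also, since $w_n\in V_+$,

$$\|v_n^-\|\le(1-\gamma)\|v_{n-1}^-\|+\|\alpha_nu+e_n\|,$$

and thus $v_n^-\to0$.

On each window $I_m$, restart from $(t_{n_m},v_{n_m}^+)$ and run the unperturbed recursion

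$$x_n=(1-\gamma_n)x_{n-1}+\gamma_nJ^{A_{j(n)}}_{\beta_n}x_{n-1}.$$

These maps are nonexpansive, and they differ from (1.2) by $\alpha_n(u-x_{n-1})+e_n$. Along the original orbit, the norms of these terms have sum tending to zero over $I_m$. So the restarted sequence differs from the original one by $o(1)$ in norm.

From now on, all symbols refer to the restarted sequence. It is bounded, its $V$-components lie in $V_+$, and (3.11) remains valid with a suitable $C$. Denote its $V$-components at the start and at the end of the $m$-th window by $\bar v_m$ and $\hat v_m$. Then $\bar v_{m+1}-\hat v_m\to0$.

**Step 4: the orbit follows $c_m$.** Since $v_{n-1}\in V_+$, we have $\|w_n-v_{n-1}\|\le2b_n$. Thus, for $n\in I_m$,

$$\|v_n-\bar v_m\|\le4T,\qquad\|w_n-\bar v_m\|\le6T.$$

Put $Y_m=\bar v_m-c_m$. At an active index $n\in I_m$, convexity gives

$$\|v_n-c_m\|^2\le\|v_{n-1}-c_m\|^2-2\omega_n\Delta_n,\qquad\Delta_n=\langle a_n+d+\nu_n,w_n-c_m\rangle.$$

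At an inactive index, $v_n=v_{n-1}$. Note that $\langle\nu_n,w_n-c_m\rangle\ge0$ and $\langle d,w_n-c_m\rangle\ge-\langle d,c_m\rangle\to0$. By (2.1), for large $m$ and all active $n\in I_m$,

$$\Delta_n\ge-h(Y_m)-6T-3.$$

Now let $n\in I_m\setminus I_m'$ be active. By (3.11) and Lemma 2.3, $\tau_n\le C'B_n\le C'\eta_m$, with $C'$ independent of $m$. So $\tau_n\le t_m^+$ for large $m$.

Apply (3.1) with $t=\max\{\tau_n,t_m^-\}$. Since $b_n|g_n|$ is bounded and $t-\tau_n\le t_m^-\le b_n/m$, the last term of (3.1) tends to zero uniformly in $n$. So does $\|c(t)-c_m\|$, by Lemma 3.1(a). Hence, for large $m$,

$$\Delta_n\ge\theta h(Y_m)-6T-3.$$

For large $m$, the share $p'=\omega(I_m')/\omega(I_m)$ satisfies $\theta(1-p')-p'\ge2\mu$. Summing over the window and using $2h(Y_m)\ge\|Y_m\|$, we obtain

$$\|\hat v_m-c_m\|^2\le\|Y_m\|^2-2\omega(I_m)\big(\mu\|Y_m\|-6T-3\big).\tag{3.12}$$

If $\|Y_m\|\ge\rho_0$, the right side is at most $\|Y_m\|^2-\mu T\|Y_m\|\le(\|Y_m\|-\mu T/2)^2$. In all cases, therefore,

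$$\|Y_{m+1}\|\le\max\{\|Y_m\|-\mu T/2,\ \rho_0+4T\}+o(1).$$

It follows that $\limsup\|Y_m\|\le\rho_0+4T$. Consequently $\|w_n-c_m\|\le\rho$ for all $n\in I_m$, once $m$ is large.

**Step 5: weak convergence.** By Lemma 3.1(d), at an active index of a late window either $\tau_n\le\kappa_m$ or $g_n\ge0$. In both cases

$$\tau_n\le|t^{j(n)}_{n-1}|+\kappa_m.$$

The jumps between windows tend to zero. So Lemma 2.3 gives $t_n\to0$, and then $\tau_n\to0$.

Fix a coordinate $l$. At large active indices, $a_{n,l}\ge-C_l\tau_n\ge-d_l/2$, whence

$$0\le w_{n,l}\le(v_{n-1,l}-b_nd_l/2)^+.$$

Thus $v_{n,l}$ is nonincreasing inside each late window. Since $b_n\le T$,

$$v_{n-1,l}-v_{n,l}\ge\gamma_n\min\{v_{n-1,l},\,b_nd_l/2\}\ge\omega_n\min\{\hat v_{m,l}/T,\ d_l/2\}.$$

Summing over $I_m$ gives

$$\hat v_{m,l}+\min\{\hat v_{m,l},\,Td_l/2\}\le\bar v_{m,l}=\hat v_{m-1,l}+o(1).$$

Taking upper limits shows that $\hat v_{m,l}\to0$, and hence $v_{n,l}\to0$. The sequence is bounded and all its coordinates tend to zero, so $x_n\rightharpoonup0$. ∎

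Theorems 3.2 and 3.4 combine as follows.

**Corollary 3.5.** *Let $H$ be infinite dimensional, assume (1.3) and (N), and suppose that the steps are separated. The following are equivalent.*

(i) *For all maximal monotone $A_1,\dots,A_k$, weak convergence of an orbit implies $F\ne\emptyset$.*

(ii) *For all such operators, the limit of any weakly convergent orbit lies in $F$.*

(iii) *$D(\varphi)\ge1/2$ for every weight $\varphi$.*

**Remark 3.6.** Condition (N) holds automatically if, for every family with $F\neq\emptyset$, every orbit converges weakly to a point of $F$. To see this, let $A_j$ be the identity and let the other operators be zero. Take $\|u\|=1$, $x_0=0$ and $e_n=0$. Then $x_n=s_nu$, with $0\le s_n\to0$ and

$$s_n-s_{n-1}\ge\alpha_n(1-s_{n-1})-\beta_ns_{n-1}\mathbf 1_{\{j(n)=j\}}.$$

Summation over $I_m$ yields (N).

**Example 3.7.** A *cycle* consists of $k$ consecutive steps, using $A_1,\dots,A_k$ in turn. Fix $\lambda>0$. Let the $m$-th *block* consist of one cycle with all steps equal to $1$, followed by $m$ cycles with all steps equal to $\lambda/m$. Take

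$$\alpha_n=\delta_n=\frac1{(n+2)\log(n+2)},\qquad\gamma_n=1-2\alpha_n.$$

The steps are separated, and $D(\varphi)=1/(1+\lambda)$ for every $\varphi$. The sum of $\alpha_n$ over the $m$-th block is of order $1/(m\log m)$, so (N) holds.

By Corollary 3.5, *in infinite dimensions weak convergence certifies a common zero exactly when $\lambda\le1$*. In finite dimensions it does so for every $\lambda$, by Theorem 3.3.

Nevertheless, for every $\lambda$, the assumption $F\ne\emptyset$ implies $x_n\to P_Fu$. By Lemma 2.2 and a translation, we may take $e_n=0$ and $P_Fu=0$. The orbit is then bounded, and (3.9) holds with $\langle a_n,z_n\rangle\ge0$. Over the $m$-th block, put

$$\bar\alpha_m=1-\prod(1-\alpha_n),\qquad Q_m=\sum\|x_{n-1}-z_n\|^2,\qquad S_m=\max2\langle u,x_n\rangle.$$

If $X_m$ is the squared norm at the start of the block, then

$$X_{m+1}\le(1-\bar\alpha_m)X_m+\bar\alpha_m\big[S_m-\gamma(1-\bar\alpha_m)Q_m/\bar\alpha_m\big].$$

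Along any subsequence on which the bracket is positive, $Q_m=O(\bar\alpha_m)$. The set of iterates in the block then has diameter $O(\sqrt{m\bar\alpha_m})\to0$. Lemma 2.1(iv), applied to the first cycle, puts all their weak cluster points in $F$. Hence $\limsup S_m\le0$ along that subsequence.

The bracket therefore has nonpositive upper limit, and $\sum\bar\alpha_m=\infty$. Lemma 2.2 gives $X_m\to0$. Within the block, $\|x_n\|\le\sqrt{X_m}+O(\bar\alpha_m)$, so $x_n\to0$.

**Example 3.8.** It is not enough to test the operators one at a time. Let $k=2$, $\alpha_n=0$ and $\gamma_n=1$. Let the $m$-th stage consist of $m$ groups of $m^2$ cycles. During this stage, the operator $A_j$ with $j\equiv m\pmod 2$ takes the step $1$ in the first cycle of each group, and the step $2^{-n}$ at its other indices $n$. The other operator takes the step $1/m$ throughout.

The stages of each parity show that $D(1,0)=D(0,1)=1$. However, the total step length between consecutive unit steps tends to infinity, so $D(1,1)=0$. Thus Theorem 3.4 applies.

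## 4. Conclusions

Under (1.3), the hypothesis $\beta_n\to\infty$ in the existence criterion of [15] can be replaced by the condition that all densities $D(\varphi)$ exceed $1/2$. In infinite dimensions, and with a negligible anchor, the criterion fails for every step sequence having a density below $1/2$. Thus the threshold is optimal for every $k\ge2$.

For separated steps, the value $1/2$ lies on the valid side. We have not decided the case of non-separated steps with $\inf_\varphi D(\varphi)=1/2$ attained. Our counterexample also uses operators that are not everywhere defined, and we leave open the corresponding criteria for everywhere defined operators and for subdifferentials.
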